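# Sequential Exploration: End-to-End Generation from Logarithmically Many Best-of-Two Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Explorative Modeling trains a one-pass generator by drawing $K$ candidates and regressing the closest one onto the data. In high dimension $K$ may have to be exponentially large. A guided search for latents could be cheaper, but it risks *prior holes*, where the latents found in training differ from those sampled at inference. We show that both problems can be avoided for every bounded data distribution. In **Sequential XM**, each datapoint keeps a latent. Each round fits the generator by regression, then chooses between two perturbations of that latent by a noisy comparison with the residual. If the fits have inverse-polynomial excess risk, then after $\widetilde O(\log K)$ rounds the generator's Wasserstein error is at most three times that of the *best possible* $K$-point approximation of the data, plus $\varepsilon$. The training latents stay within KL divergence $\varepsilon^2$ of the Gaussian prior throughout. The number of rounds does not depend on the ambient dimension and is polylogarithmic in $1/\varepsilon$. It is also optimal up to logarithms, distribution by distribution: a search step that is guaranteed to leave no holes carries only a constant number of bits, even if it uses real-valued gradients. On $d$ fair coin flips, Forward XM needs $e^{\Omega(d)}$ candidates, and Sequential XM needs $O(d\log d)$ rounds.

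> *If one choice between two candidates is worth a bit, what are $N$ such choices worth?*

## 1 Introduction

Diffusion models come with a general guarantee: given accurate solutions to polynomially many regression problems, they can sample from essentially any distribution [6, 7]. They pay for it at inference, where the network is called many times. Gladstone, Ji and Du [1] proposed moving this cost into training. Their Explorative Models (XMs) search for a latent that explains each datapoint, train on the resulting pair, and generate in a single pass.

Their end-to-end models, however, search at random. The analysis in [1] takes the number of candidates to be at least the number of modes, and the authors identify this growth as the main obstacle to end-to-end training on data such as images. They suggest gradient-based search and persistent couplings as possible remedies, and they warn that a stronger search may leave holes in the prior. This raises a basic question: *can a generator be trained end-to-end, by reconstruction alone, without an exponentially large search?*

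We show that it can, because one condition controls both training and holes. When a regression fit is optimal, the gradient of the loss has mean zero given the latent. A search that depends *linearly* on this gradient therefore moves each latent toward its own datapoint while leaving the distribution of latents unchanged. What remains is to show that such a search makes rapid progress on every distribution, and that no equally safe search is much faster.

We make the following contributions:

- We introduce **Sequential XM**, which uses no encoder, discriminator, teacher or noised data.
- We prove that $\widetilde O(\log K)$ rounds compete with the optimal $K$-point codebook, for every bounded distribution and without prior holes (Theorem 1).
- We prove a **matching lower bound** on reconstruction error for hole-free searches, again for every distribution (Theorem 2).
- We prove an **exponential separation** from Forward XM in sample quality (Theorem 3).

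As in diffusion theory, our upper bound is a reduction to regression. It assumes accurate fits and does not bound the cost of finding them. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Background

### 2.1 What One-Shot Exploration Can Achieve

The data distribution $p$ is any probability measure on the unit ball $\mathbb B\subset\mathbb R^d$. Generators are measurable maps into $\mathbb B$. We write $\gamma$ for the standard Gaussian in any dimension, $G_\#\gamma$ for the distribution of a generator's samples, and $W_1,W_2$ for Wasserstein distances.

Forward XM [1] minimizes $\mathbb E\min_{i\le K}\|y_i-x\|^2$, where $x\sim p$ and the candidates $y_i$ are independent draws from the model. No set of $K$ candidates drawn without seeing $x$ can reconstruct it better than an optimal codebook.

> **Best-of-$K$ error.** The $K$-point quantization error [9] of $p$ is
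> $$Q_p(K)=\min_{c_1,\dots,c_K\in\mathbb B}\ \mathbb E\min_{i\le K}\|x-c_i\|.$$

We write $K_p(\varepsilon)$ for the least $K$ with $Q_p(K)\le\varepsilon$. This counts the modes of $p$ at resolution $\varepsilon$, and is typically exponential in the intrinsic dimension.

### 2.2 End-to-End Generation and Prior Holes

A latent search produces training pairs $(w,x)$, while inference evaluates the generator at $w\sim\gamma$. Since $\mathbb B$ has diameter 2,

$$W_1(G_\#\gamma,p)\ \le\ \underbrace{\mathbb E\|x-G(w)\|}_{\text{reconstruction}}\ +\ \underbrace{2\,\mathrm{TV}(\mathrm{law}(w),\gamma)}_{\text{prior holes}}.\tag{1}$$

The second term measures how far training is from being end-to-end. Either term is easy to make small alone, and the task is to make both small together.

### 2.3 Reconstruction Loss

We use the Huber loss $J$ at scale $\tau$. It equals $\|v\|^2/(2\tau)$ for $\|v\|\le\tau$ and $\|v\|-\tau/2$ otherwise. Its gradient
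$$\psi(v)=\frac{v}{\max(\tau,\|v\|)}$$
is the residual, clipped and rescaled to length at most one. The *excess risk* of a fit $G$ on pairs $(w,x)$ is $\mathbb EJ(x-G(w))$ minus the infimum of this quantity over all measurable functions.

## 3 Sequential Exploration Approach

### 3.1 Sequential Exploration Intuition

**Choosing without leaving the prior.** Suppose a datapoint holds the latent $z$ and has residual $r=\psi(x-G(z))$. Draw $\xi\sim\gamma$ and form the two candidates $az\pm s\xi$, where $a^2+s^2=1$. Either candidate alone is Gaussian if $z$ is. We favor the one aligned with $r$, with a probability that is linear in $\langle\xi,r\rangle$ except in rare cases. At an optimal fit $\mathbb E[r\mid z]=0$, so the preferences of the datapoints sharing a latent cancel.

**Error drives progress.** Each choice raises the correlation $\mathbb E\langle x,z\rangle$ by an amount proportional to the current reconstruction error. But if $x$ takes $K$ values and $z$ is Gaussian, this correlation cannot exceed $\sqrt{2\log K}$. The error therefore cannot stay large for much more than $\log K$ rounds.

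**Refining in stages.** Once the error has dropped by a constant factor, we freeze the latent and append a new block. The same argument then applies to what is left unexplained, so the error falls geometrically.

### 3.2 Sequential XM

**Algorithm 1 (Sequential XM).** The inputs are an accuracy $\varepsilon$, a number of stages $m$, and a number of rounds per stage $n$. Set
$$N=mn,\qquad \tau=\varepsilon,\qquad L=\sqrt{2\log(N/\varepsilon^2)},\qquad s=n^{-1/2},\qquad a=\sqrt{1-s^2}.$$
Each datapoint $x$ starts with an empty frozen latent $u$. Repeat the following $m$ times.

1. **Extend.** Give each datapoint a fresh block $z_0\sim\gamma$ in $\mathbb R^d$.
2. For $k=0,\dots,n-1$, with $w_k=(u,z_k)$:
   - **Fit.** Train $G_k$ to minimize $\mathbb EJ(x-G_k(w_k))$. Let $e_k=\mathbb E\|x-G_k(w_k)\|$.
   - **Explore.** For each datapoint compute $r_k=\psi(x-G_k(w_k))$, and draw $\xi\sim\gamma$ and $U\sim\mathrm{Unif}[-1,1]$. Set
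   $$z_{k+1}=\begin{cases}az_k+s\xi&\text{if }\langle\xi,r_k\rangle+LU>0,\\ az_k-s\xi&\text{otherwise.}\end{cases}$$
3. **Freeze.** Choose a round $k$ with $e_k\le\min_i e_i+\varepsilon/4$. Set $u\leftarrow w_k$ and $G\leftarrow G_k$.

Return $G$. To generate, draw $w\sim\gamma$ in $\mathbb R^{md}$ and output $G(w)$.

Exploring costs one forward pass per datapoint per round. Inference uses only the final generator, once. Expectations are over $x\sim p$ and the search randomness, with the fitted generators held fixed.

## 4 Results

### 4.1 Sequential Exploration as an Exponential Speedup

**Can $N$ binary choices do the work of exponentially many candidates?** They can, and the algorithm needs no knowledge of the codebook it competes with.

**Theorem 1 (Exploration compounds).** *Let $p$ be any distribution on $\mathbb B$, and let $\varepsilon,\lambda\in(0,\frac12]$. Suppose every fit in Algorithm 1 has excess risk at most $\varepsilon^3/N$. Then for every $K\ge1$ satisfying*
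$$n\ \ge\ 4\lambda^{-2}L^2\,(2\log K+L^2),\tag{2}$$
*the following hold.*

1. *In every round, $\mathrm{KL}(\mathrm{law}(w_k)\,\|\,\gamma)\le\varepsilon^2$.*
2. *The returned generator and its training latent $w$ satisfy*
$$\mathbb E\|x-G(w)\|\le\frac{1+\lambda}{1-\lambda}\,Q_p(K)+\lambda^m+3\varepsilon.$$
3. *Its samples satisfy*
$$W_1(G_\#\gamma,p)\le\frac{1+\lambda}{1-\lambda}\,Q_p(K)+\lambda^m+5\varepsilon.$$

Two choices of parameters are of most interest. Put $\ell=\log(\log(3K)/\varepsilon)$.

- **High accuracy.** With $\lambda=\frac12$ and $m=\lceil\log_2(1/\varepsilon)\rceil$,
$$N=O\big(\ell\,(\log K+\ell)\log(1/\varepsilon)\big)\quad\text{rounds give}\quad W_1(G_\#\gamma,p)\le3Q_p(K)+6\varepsilon.\tag{3}$$
- **A single latent in $\mathbb R^d$.** With $\lambda=\varepsilon$ and $m=1$, a total of $O(\ell(\log K+\ell)/\varepsilon^2)$ rounds gives $W_1(G_\#\gamma,p)\le Q_p(K)+10\varepsilon$.

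We abbreviate the count in (3) as $\widetilde O(\log K)$. In particular, $\widetilde O(\log K_p(\varepsilon))$ rounds give error $9\varepsilon$.

**What does this give on images and text?** If the support of $p$ is covered by $(C/\varepsilon)^k$ balls of radius $\varepsilon$, then $\widetilde O(k)$ rounds suffice. This always holds with $k=d$.

For sequences of $T$ tokens, concatenate the one-hot vectors and divide by $\sqrt T$. Distinct sequences are then at least $\sqrt{2/T}$ apart. Decoding each position by its largest coordinate therefore gives total variation error at most $\sqrt{2T}\,W_1(G_\#\gamma,p)$. So any distribution on $K$ sequences is generated in one pass, to total variation error $\eta$, after $(1+\log K)\cdot\mathrm{polylog}(T\log(3K)/\eta)$ rounds. For a vocabulary $\mathcal V$, we always have $\log K\le T\log|\mathcal V|$.

> **Takeaway:** The search needed for end-to-end training grows with the logarithm of the number of modes.

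### 4.2 The Limits of Exploration

**Could a stronger search be faster?** A gradient step can move a latent by an arbitrary real vector, so it might seem far more informative than a binary choice. We show that it is not, if it must be guaranteed to leave no holes.

A *search step* is a Markov kernel $S(w,x;\cdot)$ that draws the next latent from the current latent $w$ and a datapoint $x\in\mathbb R^d$. It is used with a generator $G$ and an even convex loss $J$, and may depend on both arbitrarily. Latents may lie in any standard Borel space.

> **Hole-free search.** A step is *$\delta$-hole-free* if there is a kernel $S^\circ(w;\cdot)$, which does not see the datapoint, such that
> $$\chi^2\Big(\int S(w,x;\cdot)\,\mu(dx)\ \Big\|\ S^\circ(w;\cdot)\Big)\le\delta$$
> for every $w$ and every compactly supported $\mu$ for which $G(w)$ minimizes $y\mapsto\int J(x-y)\,\mu(dx)$.

In words, whenever the generator is optimal, the latents must move as if there were no data. The steps of Algorithm 1 are $\delta$-hole-free with $\delta\le4\varepsilon^2/(NL^2)$, by Lemma 1 below. The lower bound allows $\delta$ as large as 1 in every step.

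**Theorem 2 (No hole-free search is faster).** *Let $w_0$ be independent of $x\sim p$, and obtain $w_N$ from it by $N$ steps that are each $1$-hole-free. Then for every generator $G$ and every $\eta\in(0,1)$,*
$$\mathbb E\|x-G(w_N)\|\ \ge\ Q_p\big(\lceil 8^N/\eta^3\rceil\big)-2\eta.$$

Taking $\eta=\varepsilon/2$ shows that reconstruction error $\varepsilon$ requires
$$N\ \ge\ \frac{\log K_p(2\varepsilon)-\log(16/\varepsilon^3)}{\log 8}.$$
Together with Theorem 1, this determines the number of rounds for each distribution, up to logarithmic factors and a constant factor in the accuracy.

For a least-squares generator, reconstruction error also forces blur. If $G(w)=\mathbb E[x\mid w]$, then
$$W_2(\mathrm{law}(G(w)),p)\ \ge\ \sqrt{\mathbb E\|x\|^2}-\sqrt{\mathbb E\|G(w)\|^2}\ \ge\ \tfrac12\,\mathbb E\|x-G(w)\|^2.$$

> **Takeaway:** Up to logarithms, two candidates per round are as good as any hole-free search, including a gradient-based one.

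**Does one-shot exploration really need exponentially many candidates?** A high training loss does not by itself imply poor samples. We therefore examine the samples of an exactly optimized Forward XM.

**Theorem 3 (Forward XM blurs coin flips).** *Let $p$ be uniform on $\{\pm d^{-1/2}\}^d$ and let $K\ge2$. Every distribution $g$ that minimizes $\mathbb E\min_{i\le K}\|y_i-x\|^2$, with $y_i$ drawn independently from $g$, is supported in the ball of radius*
$$\rho=\sqrt{32\log(448Kd^3)/d}.$$
*Hence $W_1(g,p)\ge1-\rho$.*

Reaching $W_1\le\frac12$ thus requires $K\ge e^{d/128}/(448d^3)$. Since $Q_p(2^d)=0$, Sequential XM reaches any fixed accuracy in $O(d\log d)$ rounds.

> **Takeaway:** The exponential cost comes from drawing all candidates at once. End-to-end reconstruction does not require it.

## 5 Discussion

**Factoring training and factoring generation.** A central thesis of [1] is that these two factorizations can replace each other. Theorem 1 gives this thesis a general form. High-accuracy diffusion samplers use $\widetilde O(d_\star)$ network calls for each generated sample, where $d_\star$ is an intrinsic dimension [7]. Sequential XM uses a comparable number of rounds during training, and one call per sample afterward.

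**Gradient-based search need not leave holes.** Replace $r_k$ by $B(w_k)r_k$, where $B$ is any matrix-valued function of operator norm at most one. Taking $B$ to be a rescaled transposed Jacobian of $G_k$ gives noisy gradient search on the reconstruction loss. The proof of part 1 of Theorem 1 is unchanged, because $\mathbb E[Br_k\mid w_k]=B\,\mathbb E[r_k\mid w_k]$. Progress is another matter: the first optimal fit is constant, so its Jacobian vanishes and that search never starts. This is why we search along the residual itself.

**Finite data.** Suppose a finite class $\mathcal G$ contains, in every round, a generator with excess risk at most $\varepsilon^3/(2N)$. A fresh datapoint can be given its latent by replaying the stored generators. Losses lie in $[0,2]$, so Hoeffding's inequality and a union bound show that $O(N^2\varepsilon^{-6}\log(N|\mathcal G|/\delta))$ fresh datapoints per round suffice. With probability $1-\delta$, empirical risk minimization then meets the hypothesis of Theorem 1, and the same samples determine the round to freeze.

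## 6 Future Works

Algorithm 1 fits the generator accurately between search steps. A guarantee for a single loop, with one parameter update per search step, would be closer to practice. It would also be useful to know whether one $d$-dimensional latent can reach error $\varepsilon$ with polylogarithmic dependence on $1/\varepsilon$.

## 7 Limitations and Conclusion

**Limitations.** Theorem 1 requires a model class and an optimizer that solve each regression accurately. These regressions differ from the denoising problems of diffusion, and we do not claim that they are as easy. The guarantee is in $W_1$, or in total variation for discrete data, and says nothing about likelihood. Theorem 2 concerns reconstruction error, and covers searches that must be safe for every distribution consistent with the generator's prediction. A trained encoder that knows more about the data falls outside it. We report no experiments.

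**Conclusion.** Given accurate regression, any bounded distribution can be learned end-to-end by reconstruction, without prior holes, and sampled in one pass. The number of search rounds is, up to logarithmic factors, the logarithm of the number of modes, and no hole-free search does substantially better.

## References

[1] A. Gladstone, H. Ji, Y. Du. Explorative Modeling: Unlocking a third pretraining axis and end-to-end generation. arXiv:2607.27372, 2026.

[2] K. Li, J. Malik. Implicit maximum likelihood estimation. arXiv:1809.09087, 2018.

[3] G. Conforti, D. Lacker, S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.

[4] M. Sadr, P. Mohajerin Esfahani, H. Gorji. Optimal transportation by orthogonal coupling dynamics. arXiv:2410.08060, 2024.

[5] Y. Chen, R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. FOCS, 2022.

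[6] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[7] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[8] A. Aghapour, E. Bayraktar. Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.

[9] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[10] C. Vashist, K. Li. ROMS-IMLE: A minimalist approach to competitive single-step generative modelling. arXiv:2607.19332, 2026.

[11] Y. Chen, M. Telgarsky, C. Zhang, B. Bailey, D. Hsu, J. Peng. A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. ICML, 2019.

[12] Generative couplings via majorization-minimization. arXiv:2612.10032, 2026.

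[13] P. Bojanowski, A. Joulin, D. Lopez-Paz, A. Szlam. Optimizing the latent space of generative networks. ICML, 2018.

[14] F. Z. Peng, A. J. Bose, A. R. Zhang, A. Tong. Coupling models for one-step discrete generation. arXiv:2605.07193, 2026.

[15] Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.

[16] K. Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447, 2026.

[17] O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory*, 2011.

[18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[19] R. Alweiss, Y. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.

[20] L. Yang. Discrete distribution networks. ICLR, 2025.

[21] G. Ohayon, H. Manor, T. Michaeli, M. Elad. Compressed image generation with denoising diffusion codebook models. ICML, 2025.

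[22] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[23] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

## A Related Works

### A.1 End-to-End Generative Modeling

Forward XM [1] and IMLE [2, 10] match data to independently drawn candidates. Other methods match by optimal transport [11, 12], and [12] proves descent under exact rematching and gives a debiased minibatch update. Latents have also been optimized directly [13] or supplied by an encoder [14]. Consistency models and self-distilled flows [15, 16] obtain one-step generators from a multi-step trajectory.

A diffusion sampler is a function of its noise and can in principle be distilled. So the mere existence of a reduction from one-step generation to regression is not new. Our result concerns training with no such sampler, where every target is a datapoint and every input is essentially a draw from the prior. We know of no earlier guarantee in this setting that is polynomial for arbitrary bounded data. For multi-step diffusion, see [7] for high-accuracy bounds and [8] for rate-distortion bounds.

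### A.2 Coupling

The closest earlier work is projected Langevin dynamics [3] and its noiseless counterpart [4]. The idea that a drift $x-\mathbb E[x\mid z]$ preserves the law of $z$ while raising the correlation belongs to those papers. They study continuous-time dynamics with exact conditional expectations, aiming at optimal transport. The exponential rates in [3] need large regularization and log-concave or asymptotically log-concave marginals, apart from the Gaussian case.

We ask only that the latent determine the datapoint, which allows a rate with no assumption on $p$ beyond boundedness. To our knowledge, the binary step with its error analysis, the staged comparison with $Q_p(K)$, and the matching lower bound are new.

### A.3 Sequential Search

If the latent recorded the whole search history, our update would be closely related to localization by linear tilts [5] and to posterior matching [17]. Choosing a sign with probability linear in an inner product is a known device in private estimation [18] and discrepancy theory [19]. Layerwise best-of-$K$ selection appears in [20, 21], where generation also proceeds layer by layer. Lemma 3 is a selection-bias bound in the style of [22]. The last step of Theorem 2 is an importance-sampling argument in the style of [23].

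## B Additional Theory

**Overview.** Section B.1 proves Theorem 1 by bounding the holes, bounding a correlation from above, and showing that reconstruction error drives that correlation up. Sections B.2 and B.3 prove Theorems 2 and 3.

**Setup.** We use the chain rule and data processing inequality for KL, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the Donsker–Varadhan inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^f$. A standard normal $Z$ satisfies $\mathbb P(|Z|>y)\le e^{-y^2/2}$ for $y\ge0$.

The map $\psi$ is $(1/\tau)$-Lipschitz and satisfies
$$\|\psi(v)\|\le1,\qquad\langle v,\psi(v)\rangle\ge\|v\|-\tau/4.\tag{4}$$
For $\|v\|\le\tau$, the second inequality is $(\|v\|-\tau/2)^2\ge0$. For larger $v$ it is immediate.

### B.1 What Sequential XM Achieves

Put $\kappa=e^{-L^2/2}=\varepsilon^2/N$. Since $\varepsilon\le\frac12$, we have $L^2\ge2\log4$. Condition (2) then gives $N\ge n\ge16L^4\ge100$, which in turn gives $L^2\ge2\log400$. Thus
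$$N\ge100,\qquad L\ge3.\tag{5}$$
Write the update as $z_{k+1}=az_k+s\zeta_k$, where $\zeta_k=\pm\xi$ is the chosen perturbation. Given $(x,w_k)$, the law of $\zeta_k$ depends only on $r_k$.

**Lemma 1 (One choice).** *Let $\zeta$ be the perturbation chosen with residual $r$, where $\|r\|\le1$.*

*(a) For fixed $r$, we have $\|\mathbb E\zeta-r/L\|\le\kappa/L$.*

*(b) If $r$ is random with mean $b$ and independent of $(\xi,U)$, then $\chi^2(\mathrm{law}(\zeta)\|\gamma)\le(2\|b\|^2+4\kappa)/L^2$.*

*Proof.* Let $\mathrm{clip}$ denote truncation to $[-1,1]$. The sign $+$ is chosen with probability $\frac12(1+\mathrm{clip}(\langle\xi,r\rangle/L))$. Both $\xi=\zeta$ and $\xi=-\zeta$ can produce $\zeta$. Since $\gamma$ is symmetric and $\mathrm{clip}$ is odd, the density of $\zeta$ with respect to $\gamma$ is
$$1+\mathrm{clip}(\langle\zeta,r\rangle/L).$$

(a) Gaussian integration by parts gives $\mathbb E\zeta=(r/L)\,\mathbb P(|\langle\xi,r\rangle|<L)$. This probability is at least $1-\kappa$.

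(b) Write the density as $1+\langle\zeta,r\rangle/L+R_r(\zeta)$, where $|R_r(\zeta)|=(|\langle\zeta,r\rangle|-L)_+/L$. For each $r$,
$$\|R_r\|_{L^2(\gamma)}^2\le\frac1{L^2}\int_0^\infty2y\,e^{-(L+y)^2/2}\,dy\le\frac{2\kappa}{L^2}.$$
After averaging over $r$, the density minus one is $\langle\zeta,b\rangle/L+\mathbb E_rR_r(\zeta)$. Its $L^2(\gamma)$ norm is at most $(\|b\|+\sqrt{2\kappa})/L$. Squaring gives the claim. ∎

**Lemma 2 (No holes).** *In every round, $b_k=\mathbb E[r_k\mid w_k]$ satisfies $\mathbb E\|b_k\|^2\le2\kappa$. In every stage and for all $0\le k\le n$,*
$$\mathrm{KL}(\mathrm{law}(w_k)\|\gamma)\le H:=8\varepsilon^2/L^2,$$
*and $H+\kappa\le\varepsilon^2$.*

*Proof.* Compare $G_k$ with $G_k+\tau b_k$. Since $\psi$ is $(1/\tau)$-Lipschitz,
$$\mathbb EJ(x-G_k-\tau b_k)\le\mathbb EJ(x-G_k)-\tau\,\mathbb E\langle r_k,b_k\rangle+\tfrac\tau2\,\mathbb E\|b_k\|^2.$$
We have $\mathbb E\langle r_k,b_k\rangle=\mathbb E\|b_k\|^2$. Hence $\frac\tau2\mathbb E\|b_k\|^2$ is at most the excess risk, which is at most $\varepsilon^3/N=\tau\kappa$.

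The map $(u,z,\zeta)\mapsto(u,az+s\zeta)$ sends the standard Gaussian to the standard Gaussian. By data processing, the chain rule, and Lemma 1(b) applied conditionally on $w_k$,
$$\begin{aligned}\mathrm{KL}(\mathrm{law}(w_{k+1})\|\gamma)&\le\mathrm{KL}(\mathrm{law}(w_k)\|\gamma)+\mathbb E\,\mathrm{KL}(\mathrm{law}(\zeta_k\mid w_k)\|\gamma)\\&\le\mathrm{KL}(\mathrm{law}(w_k)\|\gamma)+8\kappa/L^2.\end{aligned}$$
The divergence starts at zero, and appending an independent Gaussian block does not change it. Every latent results from at most $N$ steps, so its divergence is at most $8N\kappa/L^2=H$. Finally, (5) gives $H+\kappa\le(\frac89+\frac1{100})\varepsilon^2$. ∎

Now fix an optimal codebook $c_1,\dots,c_K$. Let $\hat x$ be the codeword nearest to $x$, and put $q=\mathbb E\|x-\hat x\|=Q_p(K)$.

Consider stage $j$. Let $A(u)$ be the generator chosen at the end of the previous stage, with $A=0$ in the first stage. Let $E_{j-1}=\mathbb E\|x-A(u)\|$ be its error, so that $E_0\le1$. Define
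$$v=\hat x-A(u),\qquad\Phi_k=\mathbb E\langle v,z_k\rangle,\qquad t=\sqrt{2\log K+L^2}.$$
Then $\|v\|\le2$ and $\mathbb E\|v\|\le q+E_{j-1}$. Also $\Phi_0=0$, because $z_0$ is centered and independent of $v$.

**Lemma 3 (The correlation is small).** *For $0\le k\le n$,*
$$\Phi_k\le\overline\Phi:=t\,(q+E_{j-1})+4\varepsilon.$$

*Proof.* Let $\theta_i(u)$ be the unit vector in the direction of $c_i-A(u)$, or a fixed unit vector if that difference is zero. Define
$$Y(u,z)=\Big(\max_{i\le K}\langle\theta_i(u),z\rangle-t\Big)_+.$$
Since $v$ is a nonnegative multiple of some $\theta_i(u)$,
$$\langle v,z_k\rangle\le t\|v\|+2Y(w_k).$$
If $(u,z)\sim\gamma$, then given $u$ each $\langle\theta_i(u),z\rangle$ is standard normal. So for $y\ge0$,
$$\gamma(Y>y)\le Ke^{-(t+y)^2/2}\le\kappa e^{-y^2/2},$$
and therefore
$$\mathbb E_\gamma e^{Y^2/4}\le1+\kappa\int_0^\infty\frac y2\,e^{-y^2/4}\,dy=1+\kappa.$$
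Donsker–Varadhan and Lemma 2 give $\mathbb EY(w_k)^2/4\le H+\kappa\le\varepsilon^2$. Thus $\mathbb EY(w_k)\le2\varepsilon$, and the claim follows. ∎

**Lemma 4 (Error raises the correlation).** *For $0\le k<n$,*
$$\Phi_{k+1}-a\Phi_k\ge\frac sL\,(e_k-q-0.55\,\varepsilon).$$

*Proof.* By Lemma 1(a), applied conditionally on $(x,w_k)$,
$$\Phi_{k+1}-a\Phi_k=s\,\mathbb E\langle v,\zeta_k\rangle\ge\frac sL\big(\mathbb E\langle v,r_k\rangle-2\kappa\big).$$
Split $v$ into three terms:
$$v=\big(x-G_k(w_k)\big)+\big(\hat x-x\big)+\big(G_k(w_k)-A(u)\big).$$
We bound the contribution of each to $\mathbb E\langle v,r_k\rangle$.

- By (4), the first contributes at least $e_k-\varepsilon/4$.
- Since $\|r_k\|\le1$, the second contributes at least $-q$.
- The third is a function of $w_k$ with norm at most 2. It contributes $\mathbb E\langle G_k-A,b_k\rangle\ge-2\sqrt{2\kappa}$, by Lemma 2.

By (5), we have $2\sqrt{2\kappa}\le0.29\,\varepsilon$ and $2\kappa\le0.01\,\varepsilon$. Adding these bounds gives the claim. ∎

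**Proof of Theorem 1.** Part 1 is contained in Lemma 2.

For part 2, sum Lemma 4 over one stage. Using $\Phi_0=0$, Lemma 3, and $n(1-a)\le1$,
$$\frac sL\sum_{k=0}^{n-1}(e_k-q-0.55\,\varepsilon)\ \le\ \Phi_n+(1-a)\sum_{k=0}^{n-1}\Phi_k\ \le\ 2\overline\Phi.$$
Now $ns=\sqrt n$, and (2) says that $2L/\sqrt n\le\lambda/t$. Therefore
$$\min_ke_k\le q+0.55\,\varepsilon+\lambda\,(q+E_{j-1})+4\lambda\varepsilon/t.$$
The last term is at most $2\varepsilon/3$, because $\lambda\le\frac12$ and $t\ge L\ge3$. Freezing loses at most a further $\varepsilon/4$. Hence the error $E_j$ at the end of stage $j$ satisfies
$$E_j\le\lambda E_{j-1}+(1+\lambda)q+\tfrac32\varepsilon.$$
Iterating from $E_0\le1$ gives
$$E_m\le\lambda^m+\frac{1+\lambda}{1-\lambda}\,q+3\varepsilon.$$

For part 3, part 1 and Pinsker's inequality give $2\,\mathrm{TV}(\mathrm{law}(w),\gamma)\le\sqrt2\,\varepsilon$. Now apply (1). ∎

**The two parameter choices.** Take $n=\lceil C\lambda^{-2}\ell(\log K+\ell)\rceil$. In both cases $L^2=O(\ell+\log C)$, so (2) holds when $C$ is a large enough absolute constant. In both cases $\lambda^m\le\varepsilon$. For $\lambda=\varepsilon$, we also use $\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon$ and $Q_p(K)\le1$.

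### B.2 What Any Hole-Free Search Can Achieve

**Proof of Theorem 2.** We first show that a single step reveals little about the datapoint. Fix a step with generator $G'$, a latent $w$, and a datapoint $x$. Let $x'=2G'(w)-x$ be the reflection of $x$ through the prediction. Since $J$ is even and convex, for every $y$,
$$\tfrac12J(x-y)+\tfrac12J(x'-y)=\tfrac12J(x-y)+\tfrac12J(y-x')\ge J\big(x-G'(w)\big),$$
with equality at $y=G'(w)$. So $G'(w)$ is optimal for the uniform law on $\{x,x'\}$. The kernel
$$\overline S=\tfrac12S(w,x;\cdot)+\tfrac12S(w,x';\cdot)$$
therefore satisfies $\chi^2(\overline S\,\|\,S^\circ(w;\cdot))\le1$. But $S(w,x;\cdot)\le2\overline S$ as measures, so
$$\int\Big(\frac{dS(w,x;\cdot)}{dS^\circ(w;\cdot)}\Big)^2dS^\circ(w;\cdot)\le4\,(1+1)=8.\tag{6}$$

Let $P_x$ be the law of $(w_0,\dots,w_N)$ given $x$. Let $P^\circ$ be its law when each step is replaced by the corresponding $S^\circ$. The density $dP_x/dP^\circ$ is a product of $N$ one-step densities. Integrating them out from last to first with (6) gives
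$$\mathbb E_{P^\circ}\big(dP_x/dP^\circ\big)^2\le8^N.$$

Next we build a codebook. Let $K=\lceil8^N/\eta^3\rceil$. Draw $K$ independent paths from $P^\circ$, and let $c_1,\dots,c_K$ be the values of $G$ at their endpoints. Fix $x$ and $y\in[0,2]$. Let $\alpha$ and $\beta$ be the probabilities of the event $\|x-G(w_N)\|\le y$ under $P^\circ$ and $P_x$, respectively. Cauchy–Schwarz gives $\beta^2\le8^N\alpha$. We claim that
$$\mathbb P\big(\min_i\|x-c_i\|>y\big)=(1-\alpha)^K\le1-\beta+\eta.$$
This is trivial if $\beta\le\eta$. Otherwise $K\alpha\ge1/\eta$, so $(1-\alpha)^K\le e^{-1/\eta}\le\eta$.

Integrating over $y\in[0,2]$ and $x\sim p$ gives
$$\mathbb E\min_i\|x-c_i\|\le\mathbb E\|x-G(w_N)\|+2\eta.$$
The codebook is independent of $x$, so the left side is at least $Q_p(K)$. ∎

**Remark (preserving only the marginal).** Our definition conditions on the current latent. In the exact case, the key domination already follows from a requirement on marginals. Suppose a step outputs a Gaussian latent for every joint law of $(w,x)$ in which $w$ is Gaussian and $G'$ is optimal.

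Take one such joint law $\pi$ and a measurable set $\mathcal A$ of pairs. On $\mathcal A$, replace $x$ by $x'$ with probability $\frac12$. Off $\mathcal A$, replace $x$ by $G'(w)$. The new conditional laws are symmetric about $G'(w)$, so the output is Gaussian for every $\mathcal A$. Comparing with $\mathcal A=\emptyset$ shows that $\overline S=S(w,G'(w);\cdot)$ for $\pi$-almost every $(w,x)$. Hence
$$S(w,x;\cdot)\le2\,S(w,G'(w);\cdot)\quad\text{almost surely},$$
which is the bound obeyed by a choice between two candidates.

### B.3 What Forward XM Learns on Coin Flips

**Proof of Theorem 3.** Projecting onto $\mathbb B$ moves any outside candidate strictly closer to every datapoint. So a minimizer $g$ is supported in $\mathbb B$, and we may assume $\rho<1$. For unit vectors $\theta$, Hoeffding's inequality gives
$$\mathbb P(\langle x,\theta\rangle\ge h)\le e^{-dh^2/2}\qquad(h\ge0).\tag{7}$$

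Define the gain from adding a candidate $y$ to the other $K-1$ candidates:
$$V=\min_{2\le i\le K}\|y_i-x\|^2,\qquad\Gamma(y)=\mathbb E\big(V-\|y-x\|^2\big)_+,\qquad\Gamma^*=\max_{y\in\mathbb B}\Gamma(y).$$
The derivative of the objective from $g$ toward a point mass at $y$ is $K(\int\Gamma\,dg-\Gamma(y))$. It must be nonnegative for every $y$, so $\Gamma(y)=\Gamma^*$ for $g$-almost every $y$.

*The best gain is not too small.* If $\|x-y\|<\frac12$, then $y\ne0$ and
$$\langle x,y\rangle>\tfrac12\big(\tfrac34+\|y\|^2\big)\ge\tfrac{\sqrt3}2\|y\|.$$
By (7), this has probability at most $e^{-3d/8}$. Also, $\rho<1$ implies $Ke^{-3d/8}\le\frac12$. So all candidates are at distance at least $\frac12$ from $x$ with probability at least $\frac12$. By symmetry, with probability at least $1/(2K)$ we have both $\|x-y_1\|\ge\frac12$ and $\|x-y_1\|^2\le V$.

Let $h=1/(2\sqrt d)$, and let $\theta$ be uniform among the $2d$ signed coordinate vectors. Let $y'$ be the projection of $y_1+h\theta$ onto $\mathbb B$. On the event above, $\langle\theta,x-y_1\rangle\ge h$ with probability at least $1/(2d)$, and then $\|y'-x\|^2\le V-h^2$. Since $y'$ is independent of $(x,V)$,
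$$\Gamma^*\ge\mathbb E\,\Gamma(y')\ge\frac1{2K}\cdot\frac1{2d}\cdot\frac1{4d}=\frac1{16Kd^2}.\tag{8}$$

*A large candidate cannot achieve it.* Suppose $\Gamma(y)=\Gamma^*$ and $\sigma=\|y\|\ge d^{-1/2}$. By (7), outside an event of probability $\beta=e^{-d\sigma^2/32}$ we have $\langle x,y\rangle\le\sigma^2/4$. There, $\|y-x\|^2\ge1+\sigma^2/2$.

Put $D=(V-1-\sigma^2/2)_+$. Since $V\le4$, we have $D\le3$ and
$$\Gamma^*\le\mathbb ED+4\beta.$$
On the other hand,
$$\Gamma^*\ge\Gamma(0)=\mathbb E(V-1)_+\ge\mathbb ED+\tfrac{\sigma^2}2\,\mathbb P(D>0)\ge\big(1+\tfrac{\sigma^2}6\big)\mathbb ED.$$
Together these give $\mathbb ED\le24\beta/\sigma^2$, so $\Gamma^*\le28\beta/\sigma^2\le28d\beta$. With (8), this yields $e^{d\sigma^2/32}\le448Kd^3$, that is, $\sigma\le\rho$.

Candidates with $\|y\|<d^{-1/2}$ also lie within radius $\rho$. Since $\|x\|=1$ and the norm is 1-Lipschitz, $W_1(g,p)\ge1-\rho$. ∎
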